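# The Volumes of Chvátal-Gomory Closures Are Well-Ordered

Claude

*Autonomous unpublished manuscript*

We study the family of all polytopes that arise as the Chvátal-Gomory closure of a strictly convex body or, equivalently, of a compact convex set. We prove that the closures of sets lying in a fixed bounded region are well-quasi-ordered by inclusion. We also prove that a full-dimensional closure of $C\subseteq\mathbb R^n$ contains a translate of $\gamma_nC$, where the best constant $\gamma_n$ is determined by terminal lattice simplices and $\gamma_2=1/13$. It follows that in each dimension the volumes of full-dimensional closures form a closed well-ordered set. In the plane this set has order type $\omega^\omega$ and least element $1/120$.

*Key words*: nonlinear integer programming; Chvátal-Gomory closure; well-quasi-ordering; lattice simplices

*MSC2020 Subject Classification*: Primary: 90C10; Secondary: 52B20, 52C07

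---

## 1. Introduction

Let $C\subseteq\mathbb R^n$ be a compact convex set with support function $\sigma_C$. For $a\in\mathbb Z^n$, the inequality $\langle a,x\rangle\le\lfloor\sigma_C(a)\rfloor$ is called a Chvátal-Gomory (CG) cut. The points satisfying all these cuts form the CG closure $\mathrm{CGC}(C)$, which is a subset of $C$.

Schrijver [18] showed that the CG closure of a rational polyhedron is a polyhedron. This was extended to rational ellipsoids by Dey and Vielma [7], to strictly convex bodies by Dadush, Dey and Vielma [4], and to non-rational polytopes by Dunkel and Schulz [8]. The general result for compact sets is the following. Zhu [20] treats unbounded sets.

**Theorem 1.1 ([5], see also [3]).** *The CG closure of a compact convex set $C$ is described by finitely many CG cuts. Moreover, $\mathrm{CGC}(G)=\mathrm{CGC}(C)\cap G$ for every exposed face $G$ of $C$.*

These results concern one set at a time. Two passages of [4] suggest looking at all closures together. The introduction of [4] considers squeezing a strictly convex body between inner and outer polytopes, and notes the difficulty of showing that their closures ever agree. The proof of its main theorem then sets aside the bodies whose closure is empty or a single boundary point. This leads to the question we answer here:

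*As a strictly convex body varies, how can its CG closure vary? Can the closure shrink through infinitely many stages, and how small can it become before it collapses?*

We show that infinitely many different closures can occur inside a bounded region, but that they can only accumulate by growing. Every sequence of closures of sets in such a region has a nondecreasing subsequence. We also show that the collapse is abrupt. In the plane, for example, one round of CG cuts either destroys the interior of $C$ or keeps a translate of $\frac1{13}C$.

Together these facts make the volumes of CG closures behave like the volumes of hyperbolic 3-manifolds in the theorem of Jørgensen and Thurston [19]. They form a closed well-ordered set, and each positive value is attained by finitely many polytopes up to lattice symmetries. To our knowledge, these questions have not been considered before.

Well-quasi-orders have been used to prove that a single closure is polyhedral [1, 6, 20]. Here the closures themselves are ordered, and no nesting is assumed among the underlying sets. The Diophantine step in our proof, Lemma 3.1(ii), is a form of the perturbed approximation of [4], as developed in [3, 5].

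The closest work on the size of a closure comes from toric geometry. Applying CG cuts to the interior of a lattice polytope produces its *Fine interior*. For those sets, the finiteness of the Fine spectrum, due to Garzón Mora and Haase [10] (see also [11]), gives a gap with an unspecified constant. Our Proposition 4.1 adapts the "core normal" argument of [10] and Paffenholz [17]. Working with affine functions instead of normals allows arbitrary convex sets and gives the exact constant. The number $1/13$ is also known as the gap for minimal log discrepancies of threefolds [16], although we do not use that result.

Section 2 states the results and outlines their proofs. Section 3 treats sequences of closures and Section 4 treats the size of one closure. Section 5 combines the two, and Section 6 is devoted to the plane. Routine proofs are in the Appendix.

## 2. Background and Proof Outline

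Let $E\cong\mathbb R^{n+1}$ be the Euclidean space of affine functions $f(x)=\beta-\langle a,x\rangle$. Let $\Lambda\subseteq E$ be the lattice of those with $(a,\beta)\in\mathbb Z^{n+1}$. For nonempty $X\subseteq\mathbb R^n$, put
$$\Lambda^+(X):=\{f\in\Lambda: f>0\text{ on }X\}.$$
If $C$ is compact and convex, then $f\in\Lambda^+(C)$ exactly when $\beta\ge\lfloor\sigma_C(a)\rfloor+1$. Hence
$$\mathrm{CGC}(C)=\{x: f(x)\ge1\ \text{ for all } f\in\Lambda^+(C)\}.\tag{1}$$

By a *closure* we mean a set $\mathrm{CGC}(C)$ with $C$ nonempty, compact and convex. A *unimodular map* is an affine bijection that maps $\mathbb Z^n$ onto itself. Such maps commute with $\mathrm{CGC}$. We write $B$ for the Euclidean unit ball and $\bar a$ for $a/\|a\|$.

The next two statements are proven in the Appendix. The first is the observation behind [4, Proposition 4.2]. The second moves facets outward by one unit, as is done for lattice polygons in [13].

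**Lemma 2.1.** *Let $C$ be compact and convex, let $K\subseteq\operatorname{int}(C)$ be compact, and let $t\in\mathbb R$. Only finitely many $f\in\Lambda^+(C)$ have $\min_Kf\le t$.*

**Proposition 2.1.** *Let $f_1,\dots,f_m\in\Lambda$, and put*
$$P=\{x:f_i(x)\ge1\ \forall i\},\qquad O=\{x:f_i(x)>0\ \forall i\}.$$
*Suppose that $P$ is nonempty and bounded, and that*

*(R) every $f\in\Lambda^+(O)$ satisfies $f\ge1$ on $P$.*

*Then $P=\mathrm{CGC}(C)$ for a strictly convex body $C\subseteq O$, which can be chosen to contain any given compact subset of $O$.*

If the cuts $f_i\ge1$ describe a nonempty closure $\mathrm{CGC}(C)$, then $C\subseteq O$, so (R) holds. Thus every nonempty closure is the closure of a strictly convex body.

Our first main result is the following.

**Theorem 2.1.** *Let $C_1,C_2,\dots$ be nonempty compact convex subsets of a bounded subset of $\mathbb R^n$. Then there are indices $i_1<i_2<\cdots$ such that*
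$$\mathrm{CGC}(C_{i_1})\subseteq\mathrm{CGC}(C_{i_2})\subseteq\cdots.$$

In particular, for a fixed bounded region and a fixed linear objective, the maxima over all nonempty closures of subsets of the region form a well-ordered set. The next example shows that the inclusions in Theorem 2.1 can all be strict.

**Example 2.1.** Let $Q=\{x:g_i(x)\ge1\ \forall i\}$ be a full-dimensional lattice polytope, with $g_i\in\Lambda$, and let $J$ be a set of its vertices. For $u\in J$, let $f_u$ be a primitive element of $\Lambda$ that vanishes at $u$ and is positive on $Q\setminus\{u\}$. We claim that
$$P=Q\cap\{x:f_u(x)\ge1\ \forall u\in J\}$$
is a closure if it is nonempty.

The corresponding set $O$ contains the vertices outside $J$, and it coincides with $\{f_u>0\}$ near each $u\in J$. So a function $f\in\Lambda^+(O)$ either is at least $1$ at every vertex of $Q$, or vanishes at some $u\in J$. In the second case it is a positive integer multiple of $f_u$. In both cases $f\ge1$ on $P$, so (R) holds.

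For instance, the sets $\{x\in[0,1]^2:Nx_1+(N+1)x_2\ge1\}$, $N\geq 1$, form a strictly increasing sequence of closures of subsets of $(-1,2)^2$.

To state the second result we need a definition.

**Definition 2.1.** A lattice simplex is *terminal* if it contains exactly one lattice point other than its vertices, and this point lies in its relative interior. Let $\gamma_n$ be the smallest barycentric coordinate of this point over all terminal simplices of dimension at most $n+1$.

Let $s_1=2$ and $s_{i+1}=s_1\cdots s_i+1$ be the Sylvester sequence $2,3,7,43,\dots$.

**Theorem 2.2.** *If $C\subseteq\mathbb R^n$ is compact and convex and $\mathrm{CGC}(C)$ is full-dimensional, then $\mathrm{CGC}(C)$ contains a translate of $\gamma_nC$. The constant is best possible: over strictly convex bodies with full-dimensional closure,*
$$\inf\frac{\operatorname{vol}(\mathrm{CGC}(C))}{\operatorname{vol}(C)}=\gamma_n^{\,n}.$$
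*Moreover, $\gamma_2=1/13$, and $1/(s_{n+2}-1)\le\gamma_n\le1/s_{n+1}$ for all $n$.*

Let $\mathcal V_n$ be the set of volumes of full-dimensional closures in $\mathbb R^n$. No bounded region is fixed here.

**Theorem 2.3.** *The set $\mathcal V_n$ is a closed, well-ordered subset of $\mathbb R$. Each of its elements is the volume of only finitely many closures, up to unimodular maps. For $n\ge2$ its order type is at least $\omega^\omega$.*

**Theorem 2.4.** *The order type of $\mathcal V_2$ is $\omega^\omega$, and $\min\mathcal V_2=1/120$. Up to unimodular maps, the only closure of area $1/120$ is*
$$\operatorname{conv}\left\{\left(\tfrac13,\tfrac13\right),\left(\tfrac14,\tfrac12\right),\left(\tfrac15,\tfrac25\right)\right\}.$$

We do not determine the order type or the least element of $\mathcal V_n$ for $n\ge3$.

### 2.1 Proof Outline of Theorem 2.1

By (1), the CG cuts of $C$ are the inequalities $g\ge0$, where $g$ is a lattice point of $\{g\in E:g>-1\text{ on }C\}$. This set is a convex neighborhood of the origin. We therefore compare the cones generated by the lattice points of such neighborhoods.

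Along a subsequence, the generators that do not escape to infinity span a rational polyhedral cone. The directions of the escaping generators accumulate in this cone. We project along each of its finitely many nonzero faces and use induction on the dimension.

### 2.2 Proof Outline of Theorems 2.2–2.4

For Theorem 2.2 we take a point that maximizes the smallest slack of a CG cut. The cuts attaining that slack, together with $0\in E$, yield a simplex that contains the constant function $1$. If the slack is less than one, this simplex can be chosen terminal. Conversely, every terminal simplex of dimension $n+1$ produces a closure.

Theorem 2.2 lets us move all sets whose closures have positive, bounded volume into one bounded region, where Theorem 2.1 applies. This gives Theorem 2.3. In the plane, each passage to a limit adds a half-integral point, which bounds the order type. The least area is found by examining three terminal tetrahedra.

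## 3. Sequences of CG Closures

In this section $M$ is a full-rank lattice in a Euclidean space $H$. A *lattice subspace* is a subspace spanned by vectors of $M$. We need a class of sets that is stable under limits and projections.

**Definition 3.1.** Let $\rho>0$ and $\kappa\ge1$. A set $A\subseteq M$ is *$(\rho,\kappa)$-convex* if there is a convex set $V$ with
$$\rho B\subseteq V\qquad\text{and}\qquad V\cap M\subseteq A\subseteq\kappa V.$$

We write $A_j\to A$ if the indicator functions converge pointwise on $M$. Since $M$ is countable, every sequence of subsets has a convergent subsequence.

**Lemma 3.1.** *Let $A_j\to A$, where each $A_j$ is $(\rho,\kappa)$-convex.*

*(i) The set $A$ is $(\rho,\kappa)$-convex.*

*(ii) If $a_j\in A_j$, $\|a_j\|\to\infty$ and $\bar a_j\to r$, then $r\in\operatorname{cone}(A)$.*

**Proof.** (i) Let $V_j$ be the convex set associated with $A_j$. Let $V$ consist of the points that lie in $V_j$ for all large $j$. Then $V$ is convex, contains $\rho B$, and satisfies $V\cap M\subseteq A\subseteq\kappa V$.

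(ii) For $t\ge0$, the point $tr$ is the midpoint of $2t\bar a_j$ and $2t(r-\bar a_j)$. Both lie in $V_j$ for large $j$. Hence $\mathbb R_+r\subseteq V$.

Let $W$ be the smallest lattice subspace containing $r$. By Kronecker's theorem, the set $\{z-tr:z\in W\cap M,\ t\ge1\}$ is dense in $W$. So we can choose finitely many of its points $w_k=z_k-t_kr$ with $\|w_k\|\le\rho/2$ such that $\sum_k\lambda_kw_k=0$ for some convex coefficients $\lambda_k$.

Each $z_k$ is the midpoint of $2t_kr$ and $2w_k$, so $z_k\in V\cap M\subseteq A$. Finally, $\sum_k\lambda_kz_k=(\sum_k\lambda_kt_k)r$. □

**Lemma 3.2.** *Let $W$ be a lattice subspace and let $\pi$ be the orthogonal projection onto $W^\perp$. There is $q=q(M,W,\rho)\geq 1$ with the following property. For every $(\rho,\kappa)$-convex $A\subseteq M$, the cone $\pi(\operatorname{cone}(A))$ is generated by a $(\rho/q,\kappa q)$-convex subset of the lattice $\pi(M)$.*

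**Proof.** Cover the torus $W/(W\cap M)$ by $N$ sets of diameter at most $\rho/2$, and put $q=2N$. Let $V$ be associated with $A$, and put $V'=\pi(V)/q$.

Take $z\in V'\cap\pi(M)$, say $z=\pi(v/q)=\pi(y)$ with $v\in V$ and $y\in M$. Then $w=v/q-y$ lies in $W$. By the pigeonhole principle, there are an integer $1\le k\le N$ and $u\in W\cap M$ with $\|kw-u\|\le\rho/2$. Therefore
$$ky+u=\frac kq\,v-(kw-u)\in\tfrac12V+\tfrac\rho2B\subseteq V.$$
It follows that $kz\in\pi(A)$.

Thus $A'=\pi(A)\cup(V'\cap\pi(M))$ generates the same cone as $\pi(A)$. The set $V'$ shows that $A'$ is $(\rho/q,\kappa q)$-convex. □

**Lemma 3.3.** *Let $\Gamma$ be a polyhedral cone, let $F\subseteq\Gamma$ be a convex cone, and let $r\in\operatorname{rel.int}(F)$. If $a_j\in\Gamma+\operatorname{span}(F)$ and $\bar a_j\to r$, then $a_j\in\Gamma$ for all large $j$.*

**Proof.** Let $\ell\ge0$ be one of finitely many linear inequalities describing $\Gamma$. If $\ell(r)>0$, then $\ell(a_j)>0$ for large $j$. If $\ell(r)=0$, then $\ell$ vanishes on $F$ and hence on $\operatorname{span}(F)$. In that case $\ell(a_j)\ge0$ for all $j$. □

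The next proposition extends the first part of Theorem 1.1 to the limits and projections that we need.

**Proposition 3.1.** *If $A$ is $(\rho,\kappa)$-convex, then $\operatorname{cone}(A)$ is generated by finitely many elements of $A$.*

**Proof.** We use induction on $\dim H$, the case $\dim H=0$ being trivial. Let $\Gamma_j=\operatorname{cone}(A\cap jB)$. If the claim fails, choose $a_j\in A\setminus\Gamma_j$ for each $j$. Then $\|a_j\|\to\infty$, and $\bar a_j\to r$ along a subsequence.

By Lemma 3.1(ii), applied to a constant sequence, $r$ is a strictly positive combination of finitely many elements of $A$. These generate a cone $F$ with $r\in\operatorname{rel.int}(F)$. Put $W=\operatorname{span}(F)\ne\{0\}$.

By Lemma 3.2 and induction, the projection of $\operatorname{cone}(A)$ along $W$ is finitely generated. So for some $m$ we have $A\subseteq\Gamma_m+W$ and $F\subseteq\Gamma_m$. Lemma 3.3 now gives $a_j\in\Gamma_m\subseteq\Gamma_j$ for large $j$ in the subsequence, a contradiction. □

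**Proposition 3.2.** *Every sequence $A_1,A_2,\dots$ of $(\rho,\kappa)$-convex sets has a subsequence along which the cones $\Gamma_j=\operatorname{cone}(A_j)$ are nonincreasing.*

**Proof.** We use induction on $\dim H$, for all lattices and all $\rho,\kappa$. The case $\dim H=0$ is trivial. By Ramsey's theorem for pairs, it suffices to show that every such sequence has indices $i<j$ with $\Gamma_j\subseteq\Gamma_i$.

Pass to a subsequence with $A_j\to A$. By Lemma 3.1(i) and Proposition 3.1, the cone $\Gamma=\operatorname{cone}(A)$ is generated by finitely many elements of $A$. After discarding finitely many terms, we have $\Gamma\subseteq\Gamma_j$ for all $j$.

The cone $\Gamma$ has finitely many faces $F\ne\{0\}$, and each spans a lattice subspace. We apply Lemma 3.2 and the induction hypothesis to each of these subspaces in turn. This gives a subsequence for which, after renumbering,
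$$\Gamma_j\subseteq\Gamma_1+\operatorname{span}(F)\qquad\text{for all $j$ and all faces $F\neq\{0\}$ of $\Gamma$.}\tag{2}$$

Suppose that for every $j>1$ there is $a_j\in A_j\setminus\Gamma_1$. A vector occurring infinitely often among the $a_j$ would belong to $A\subseteq\Gamma_1$. Hence $\|a_j\|\to\infty$. Along a subsequence $\bar a_j\to r$, and $r\in\Gamma$ by Lemma 3.1(ii).

Let $F$ be the face of $\Gamma$ with $r$ in its relative interior. Then $F\neq\{0\}$ and $F\subseteq\Gamma_1$, and $\Gamma_1$ is polyhedral by Proposition 3.1. By (2) and Lemma 3.3, we have $a_j\in\Gamma_1$ for some $j$, a contradiction. So $\Gamma_j\subseteq\Gamma_1$ for some $j>1$. □

**Proof of Theorem 2.1.** Suppose that $C_j\subseteq RB$ for all $j$. The set $V_j=\{g\in E:g>-1\text{ on }C_j\}$ is convex and contains the ball of radius $\rho=1/(R+2)$. Hence
$$A_j:=V_j\cap\Lambda=\{f-1:f\in\Lambda^+(C_j)\}\tag{3}$$
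is $(\rho,1)$-convex. By (1), $\mathrm{CGC}(C_j)$ is the set on which every function in $\operatorname{cone}(A_j)$ is nonnegative. The result follows from Proposition 3.2. □

## 4. Size of a Full-Dimensional CG Closure

We use the following known facts.

**Theorem 4.1.**

*(i) ([15]) In each dimension there are finitely many terminal simplices up to unimodular maps.*

*(ii) ([2, Theorem 2.1]) If a $d$-dimensional lattice simplex has exactly one interior lattice point, then every barycentric coordinate of that point is at least $1/(s_{d+1}-1)$.*

*(iii) ([14, Proposition 1.3 and Table 4]) The barycentric coordinates of the interior lattice point of a terminal tetrahedron are, up to order, proportional to one of*
$$(1,1,1,1),\ (1,1,1,2),\ (1,1,2,3),\ (1,2,3,5),\ (1,3,4,5),\ (2,3,5,7),\ (3,4,5,7).$$
*Except possibly in the first case, the vectors from the interior point to the vertices generate the lattice.*

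For a terminal segment the coordinates equal $1/2$. For a terminal triangle they equal $1/3$, by Pick's formula.

**Proposition 4.1.** *Let $C$ be compact and convex, and let $P=\mathrm{CGC}(C)$ be full-dimensional. There are $x^*\in P$ and $\mu>1$ such that the following hold with $\gamma=1-1/\mu$.*

*(i) $f(x^*)\ge\mu$ for every nonconstant $f\in\Lambda^+(C)$.*

*(ii) $x^*+\gamma(C-x^*)\subseteq P$.*

*(iii) If $\gamma<1/2$, there are $f_1,\dots,f_k\in\Lambda^+(C)$, with $k\le n+1$ and $f_i(x^*)=\mu$, such that $\Delta=\operatorname{conv}\{0,f_1,\dots,f_k\}$ is a $k$-dimensional terminal simplex. Its non-vertex lattice point is the constant function $1$, whose barycentric coordinate at the vertex $0$ is $\gamma$.*

**Proof.** (i) Let $m(x)$ be the infimum of $f(x)$ over all nonconstant $f\in\Lambda^+(C)$. This function is upper semicontinuous, so it attains its maximum $\mu$ over $P$ at some point $x^*$.

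By Lemma 2.1, near any point of $\operatorname{int}(P)\subseteq\operatorname{int}(C)$ the function $m$ is the minimum of finitely many such $f$. Each of them exceeds $1$ on $\operatorname{int}(P)$, so $\mu>1$.

(ii) For $y\in C$ and nonconstant $f\in\Lambda^+(C)$, we have
$$f((1-\gamma)x^*+\gamma y)\ge(1-\gamma)\mu=1.$$
The constant functions in $\Lambda^+(C)$ impose no condition.

(iii) The point $x^*$ strictly satisfies each of the finitely many nonconstant cuts describing $P$. Hence $x^*\in\operatorname{int}(P)$, and the set $\mathcal A$ of nonconstant $f\in\Lambda^+(C)$ with $f(x^*)=\mu$ is finite and nonempty.

Since $x^*$ maximizes $m$, no direction increases all functions in $\mathcal A$. So some convex combination of them has zero gradient. That is, the constant function $\mu$ lies in $\operatorname{conv}(\mathcal A)$.

Among the simplices with vertices in $\mathcal A$ that contain $\mu$ in their relative interior, choose $\Sigma=\operatorname{conv}\{f_1,\dots,f_k\}$ with the fewest lattice points. It lies in the hyperplane $\{f:f(x^*)=\mu\}$, which misses $0$. Thus $\Delta$ is a simplex of dimension $k\le n+1$. The identity $1=\gamma\cdot0+(1-\gamma)\mu$ shows that $1$ is in its relative interior, with the stated coordinate.

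As $\mu<2$, the only constant lattice points of $\Delta$ are $0$ and $1$. A nonconstant lattice point $g\in\Delta$ is positive on $C$ and has $g(x^*)\le\mu$. By (i), it belongs to $\mathcal A\cap\Sigma$.

Suppose that $g$ is not a vertex, and take the stellar subdivision of $\Sigma$ at $g$. The cell containing $\mu$ in its relative interior has its vertices in $\mathcal A$ and misses a vertex of $\Sigma$. It therefore has fewer lattice points than $\Sigma$, a contradiction. So $\Delta$ is terminal. □

The construction can be reversed.

**Proposition 4.2.** *Let $\gamma$ be a barycentric coordinate of the interior lattice point of a terminal simplex $\Delta$ of dimension $n+1$. Then there are sets $P$ and $O$ satisfying the hypotheses of Proposition 2.1 such that $O$ is an open simplex and $P$ is a translate of $\gamma\operatorname{cl}(O)$.*

**Proof.** Translate the vertex corresponding to $\gamma$ to the origin. The interior lattice point is then primitive. So we may identify the lattice with $\Lambda$ in such a way that this point is the function $1$.

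The other vertices $f_1,\dots,f_{n+1}$ form a basis of $E$, and $1=\sum_i\lambda_if_i$ with $\lambda_i>0$ and $\sum_i\lambda_i=1-\gamma$. The coordinates $y_i=f_i(x)$ identify $\mathbb R^n$ with the hyperplane $\langle\lambda,y\rangle=1$. In this hyperplane, $O=\{y>0\}$ is an open simplex and
$$P=\{y\ge\mathbf 1\}=\mathbf 1+\gamma\operatorname{cl}(O).$$

Let $f=\sum_ic_if_i\in\Lambda^+(O)$. Then $c\ge0$ and $c\ne0$. If $\sum_ic_i\ge1$, then $f\ge1$ on $P$. Otherwise $f$ is a non-vertex lattice point of $\Delta$, so $f=1$. Thus (R) holds. □

The next example is built from the Sylvester simplex that is extremal in [2].

**Example 4.1.** Put $h=s_1\cdots s_n$, so that $\sum_{i\le n}1/s_i=1-1/h$. The functions $x_1,\dots,x_n$ and $h+1-\sum_i(h/s_i)x_i$ define
$$O=\Big\{x>0:\sum_i\frac{x_i}{s_i}<1+\frac1h\Big\},\qquad P=\Big\{x\ge\mathbf 1:\sum_i\frac{x_i}{s_i}\le1\Big\}=\mathbf 1+\frac1{s_{n+1}}\operatorname{cl}(O).$$
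We check (R). Let $f\in\Lambda^+(O)$. If the gradient of $f$ is nonnegative, then $f\ge f(\mathbf 1)\ge1$ on $P$.

Otherwise $f(0)>0$. Then $f(s_ie^i)>0$ for each $i$, because $s_ie^i$ lies inside an edge of $\operatorname{cl}(O)$ that starts at $0$. By integrality, $f\ge1$ on $\operatorname{conv}\{0,s_1e^1,\dots,s_ne^n\}$, which contains $P$.

**Proof of Theorem 2.2.** In Proposition 4.1, either $\gamma\ge1/2\ge\gamma_n$, or $\gamma\ge\gamma_n$ by (iii). The first assertion follows from (ii).

Apply Proposition 2.1 to Example 4.1, with strictly convex bodies whose volumes approach that of $O$. Comparing volumes with the first assertion gives $\gamma_n\le1/s_{n+1}$.

By Theorem 4.1(ii), we have $\gamma_n\ge1/(s_{n+2}-1)$. The same result shows that terminal simplices of dimension at most $n$ have all coordinates greater than $1/s_{n+1}$. So $\gamma_n$ is attained in dimension $n+1$. Propositions 4.2 and 2.1 then give strictly convex bodies whose volume ratios tend to $\gamma_n^{\,n}$.

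Finally, $\gamma_2=1/13$ by Theorem 4.1(iii). □

## 5. Volumes of CG Closures

Suppose that $\mathrm{CGC}(C)$ is full-dimensional. Comparing the CG cuts for $a$ and $-a$ gives the following property.

(W) For every $a\in\mathbb Z^n\setminus\{0\}$, the range of $\langle a,\cdot\rangle$ on $C$ contains two consecutive integers.

Together with Theorem 2.2 and basis reduction, this gives the next lemma, which is proven in the Appendix.

**Lemma 5.1.** *For every $\nu>0$ there is $R=R(n,\nu)$ such that every compact convex set $C$ with $0<\operatorname{vol}(\mathrm{CGC}(C))\le\nu$ has a unimodular image in $RB$.*

**Proposition 5.1.** *Let $P_j=\mathrm{CGC}(C_j)$ be full-dimensional closures of bounded volume. After passing to a subsequence and applying a unimodular map to each $C_j$, the following hold.*

*(i) The sets $C_j$ lie in a common ball, and $P_1\subseteq P_2\subseteq\cdots$.*

*(ii) $\Lambda^+(C_j)\to S$ for some $S\subseteq\Lambda$.*

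*(iii) The set $P=\operatorname{cl}(\bigcup_jP_j)$ equals $\{x:f(x)\ge1\ \forall f\in S\}$, and finitely many of these inequalities suffice.*

*(iv) $P$ is a closure.*

**Proof.** Part (i) follows from Lemma 5.1 and Theorem 2.1. Part (ii) holds along a further subsequence.

The sets $A_j$ of (3) then converge to $A=\{f-1:f\in S\}$. By Lemma 3.1(i) and Proposition 3.1, the set $Q=\{x:f(x)\ge1\ \forall f\in S\}$ is described by finitely many $f_1,\dots,f_m\in S$. These lie in $\Lambda^+(C_j)$ for large $j$, so $P\subseteq Q$. In particular, $Q$ is full-dimensional.

Suppose that $x\in\operatorname{int}(Q)$ lies in no $P_j$, and choose $g_j\in A_j$ with $g_j(x)<0$. No function occurs infinitely often among the $g_j$, since it would belong to $A$. So $\|g_j\|\to\infty$.

By Lemma 3.1(ii), a limit point $r$ of $\bar g_j$ lies in $\operatorname{cone}(A)$. Then $r$ is a nonzero affine function with $r\ge0$ on $Q$ and $r(x)\le0$. This is impossible at an interior point. Hence $P=Q$, which proves (iii).

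The set $O=\{x:f_i(x)>0\ \forall i\}$ contains $C_j$ for large $j$. So each $f\in\Lambda^+(O)$ is at least $1$ on every $P_j$, and therefore on $P$. Proposition 2.1 gives (iv). □

For a set $X\subseteq\mathbb R$, let $X^{(k)}$ denote its $k$-th derived set. If $X$ is closed and well-ordered with order type $\alpha$, then for $k\ge1$ the set $X^{(k)}$ corresponds to the nonzero multiples of $\omega^k$ below $\alpha$. Thus $\alpha\ge\omega^\omega$ if every $X^{(k)}$ is nonempty, and $\alpha\le\omega^\omega$ if $\bigcap_kX^{(k)}=\emptyset$.

**Proof of Theorem 2.3.** By Proposition 5.1, every bounded sequence in $\mathcal V_n$ has a nondecreasing subsequence converging to an element of $\mathcal V_n$. Hence $\mathcal V_n$ is closed and contains no strictly decreasing infinite sequence.

Now take infinitely many closures of the same positive volume. After unimodular maps, two of them are nested and hence equal. This proves the finiteness statement.

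Finally, let $n\ge2$, and let $Q$ be a full-dimensional lattice polytope with a set $U$ of $k$ vertices. For $u\in U$, the lattice $\{f\in\Lambda:f(u)=0\}$ has a basis $b_1,\dots,b_n$ with $b_1>0$ on $Q\setminus\{u\}$. For large $N$, the function $f_u=Nb_1+b_2$ is allowed in Example 2.1. It removes from $Q$ a piece of positive volume $\varepsilon_u(N)$, and this piece shrinks to $u$ as $N\to\infty$.

For large parameters the pieces at different vertices are disjoint. Hence there is $N_0$ such that
$$\operatorname{vol}(Q)-\sum_{u\in J}\varepsilon_u(N_u)\in\mathcal V_n$$
for all $J\subseteq U$ and all $N_u\ge N_0$. By downward induction on $|J|$, this number lies in $\mathcal V_n^{(k-|J|)}$. So $\operatorname{vol}(Q)\in\mathcal V_n^{(k)}$, and $k$ is arbitrary. □

## 6. CG Closures in the Plane

We first show that passing to a limit gains a half-integral point.

**Lemma 6.1.** *In Proposition 5.1, suppose that $n=2$ and $P_j\ne P$ for all $j$. Then some point of $P\cap\frac12\mathbb Z^2$ lies in no $P_j$.*

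**Proof.** Since the $P_j$ are nested, some vertex $v$ of $P$ lies in none of them. The point $v$ is rational, and we may assume that $v\notin\mathbb Z^2$.

Choose $f_j\in\Lambda^+(C_j)$ with $f_j(v)<1$. As before, $\|f_j\|\to\infty$. Pass to a subsequence along which $\bar f_j\to r$ and $C_j$ converges to a compact convex set $C$ in the Hausdorff metric.

Then $r$ and all functions in $S$ are nonnegative on $C$. Also $\Lambda^+(C)\subseteq S$, so $P\subseteq\mathrm{CGC}(C)$. Since $r(v)\le0$, the point $v$ lies on the line $\ell=\{r=0\}$, which supports $C$. By Theorem 1.1, we have $v\in\mathrm{CGC}(G)$ for $G=C\cap\ell$.

Suppose that $\ell$ has an irrational direction $d$. Choose $i$ with $v_i\notin\mathbb Z$ and a positive integer $q$ with $qv\in\mathbb Z^2$. For $a\in e^i+q\mathbb Z^2$ we have $\langle a,v\rangle\equiv v_i\pmod1$, while $\langle a,d\rangle$ can be made arbitrarily small. So some $\langle a,\cdot\rangle$ takes no integer value on $G$. This gives $\mathrm{CGC}(G)=\emptyset$, a contradiction.

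Hence we may assume that $\ell$ is horizontal. The CG cuts of $G$ for $\pm e^1$ and $\pm e^2$ show that $v$ lies between two consecutive lattice points of $G$. After a unimodular map, these are $(0,0)$ and $(1,0)$, we have $v=(\theta,0)$ with $0<\theta<1$, and $r$ is a positive multiple of $x_2$. We show that $p=(\frac12,0)$ is the required point.

Every $f\in S$ takes nonnegative integer values at $(0,0)$ and $(1,0)$. Because $f(v)\ge1$, these two values sum to at least $2$. Hence $p\in P$.

As $v$ is a vertex of $P$, some $f^*\in S$ is nonconstant on $\ell$ and has $f^*(v)=1$. It vanishes at one of the two lattice points, and after a reflection we may assume this is $(0,0)$. Thus $f^*=kx_1+lx_2$ with $k\geq 2$, and $\theta=1/k\le1/2$.

Write $f_j=\beta_j+k_jx_1+l_jx_2$. Then $l_j\to+\infty$ and $k_j/l_j\to0$. There are two cases for large $j$.

- If $k_j\le0$, then $f_j(p)\le f_j(v)<1$, so $p\notin P_j$.
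- If $k_j>0$, then $\beta_j\le0$. So both $x_1+(l_j/k_j)x_2$ and $x_1+(l/k)x_2$ are positive on $C_j$. For large $j$, the function $x_1+\lceil l/k\rceil x_2$ is a convex combination of these two, and therefore lies in $\Lambda^+(C_j)$. Its value at $p$ is $1/2$, so $p\notin P_j$.

Since the $P_j$ are nested, $p$ lies in none of them. □

The next two lemmas deal with large and small values of $\gamma$ in Proposition 4.1.

**Lemma 6.2.** *If $C\subseteq\mathbb R^2$ is compact and convex and has a two-dimensional closure, then $\operatorname{vol}(C)>0.41$.*

**Proof.** Suppose that $\operatorname{vol}(C)\le0.41$. The width $\sigma_C(a)+\sigma_C(-a)$ is a norm whose unit ball is the polar body $(C-C)^\circ$. Let $\lambda_1\le\lambda_2$ be its successive minima. In the plane these are attained by a basis of $\mathbb Z^2$.

Eggleston's inequality [9] states that $\operatorname{vol}(C)\operatorname{vol}((C-C)^\circ)\ge3/2$. With Minkowski's second theorem [12], it gives $\lambda_1\lambda_2\le\frac83\operatorname{vol}(C)<1.1$. By (W), we have $\lambda_1\ge1$, so $\lambda_2<1.1$.

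Use this basis as coordinates. By (W) and an integer translation, we may assume that both coordinate ranges contain $[0,1]$. Then $C\subseteq[-0.1,1.1]^2$.

By (W) again, $x_1+x_2$ takes the value $0$ or $2$ on $C$, and $x_1-x_2$ takes the value $1$ or $-1$. Using the symmetries of the unit square, we may assume that these values are $0$ and $1$. So $C$ contains points
$$(\alpha,-\alpha),\qquad(1+\beta,\beta),\qquad(\xi,1)$$
with $|\alpha|,|\beta|\le0.1$ and $|\xi|+|1-\xi|\le1.2$. Twice the area of their triangle is
$$1+\beta(1-\xi)-\alpha\xi+2\alpha\beta\ge1-0.12-0.02=0.86.$$
Hence $\operatorname{vol}(C)\ge0.43$, a contradiction. □

**Lemma 6.3.** *In Proposition 4.1, suppose that $n=2$ and $\gamma<1/7$. Then $\gamma$ is $1/13$, $1/11$ or $2/17$, and $P$ is a triangle of area $1/120$, $1/60$ or $2/105$, respectively. In each case $P$ is unique up to unimodular maps.*

**Proof.** By Theorem 4.1(iii), $\Delta$ is a tetrahedron, $\gamma=d/h$, and
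$$w_1f_1+w_2f_2+w_3f_3=h,$$
where $h$, $d$ and $w$ are given by a row of the following table. The vectors $c^i$ will be used below.

| $h$ | $d$ | $w$ | $c^1$ | $c^2$ | $c^3$ |
|---|---|---|---|---|---|
| 13 | 1 | $(3,4,5)$ | $(-1,3,7)\equiv4w$ | $(9,-1,2)\equiv3w$ | $(2,7,-1)\equiv5w$ |
| 11 | 1 | $(2,3,5)$ | $(-1,4,3)\equiv5w$ | $(3,-1,2)\equiv7w$ | $(4,6,-1)\equiv2w$ |
| 17 | 2 | $(3,5,7)$ | $(-1,4,9)\equiv11w$ | $(13,-1,2)\equiv10w$ | $(2,9,-1)\equiv12w$ |

All congruences are modulo $h$. Theorem 4.1(iii) also shows that $1,f_1,f_2,f_3$ generate $\Lambda$.

In the coordinates $y_i=f_i(x)$, the plane becomes $\langle w,y\rangle=h$, and $\mathbb Z^2$ becomes the set of its integer points. The elements of $\Lambda$ are the functions $\langle L,y\rangle/h$, where $L\in\mathbb Z^3$ is congruent to a multiple of $w$.

Call such a vector $L$ *valid* if its function is nonconstant and positive on $C$. Since $y(x^*)=\mu\mathbf 1$, Proposition 4.1(i) says that
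$$L_1+L_2+L_3\ge h\qquad\text{for every valid }L.\tag{4}$$
The vectors $c^i$ define nonconstant functions and have coordinate sums less than $h$. So none of these functions is positive on $C$.

Let $L$ be valid with $L_i<0$. We claim that
$$c^i_jL_i+L_j\ge h\qquad\text{for some }j\ne i.\tag{5}$$
Since $h$ is prime, $L$ is congruent to a multiple of $c^i$. Hence both numbers $c^i_jL_i+L_j$ are divisible by $h$. If both were nonpositive, then $c^i\ge L/|L_i|$ coordinatewise. As $y>0$ on $C$, the function of $c^i$ would then be positive on $C$. This proves (5).

Let $T=\{y\ge\mathbf 1:\langle w,y\rangle=h\}$, so that $P\subseteq T$. The vertices of $T$ are $\mathbf 1+(d/w_i)e^i$. Substituting them and using the table, we find for all $y\in T$ and $\{i,j,l\}=\{1,2,3\}$ that
$$y_i\le c^i_j\qquad\text{and}\qquad\frac{y_i}{c^i_j}+\frac{y_l}{c^l_j}\le1.\tag{6}$$

We now show that $\langle L,y\rangle\ge h$ for all valid $L$ and all $y\in T$. By (4), $L$ has at most two negative entries.

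- If $L\ge0$, the claim follows from (4).
- If only $L_i$ is negative, take $j$ from (5). Then $\langle L,y\rangle\ge y_iL_i+L_j\ge c^i_jL_i+L_j\ge h$.
- If $L_i$ and $L_l$ are negative, then (5) must hold for both with the remaining index $j$. In particular, $L_j>h$. By (6),
$$\langle L,y\rangle\ge L_j-(L_j-h)\Big(\frac{y_i}{c^i_j}+\frac{y_l}{c^l_j}\Big)\ge h.$$

Thus $P=T$, and this triangle and its lattice are determined by the row of the table.

Projection to $(y_1,y_2)$ maps the lattice to a coset of a sublattice of index $w_3$ in $\mathbb Z^2$. It maps $T$ to a triangle of area $d^2/(2w_1w_2)$. Hence $\operatorname{vol}(P)=d^2/(2w_1w_2w_3)$, which gives the three stated areas. □

**Proof of Theorem 2.4.** For $\nu\in\mathcal V_2$, let $N(\nu)$ be the largest number of half-integral points in a closure of area $\nu$. This is finite by Theorem 2.3, since unimodular maps preserve $\frac12\mathbb Z^2$.

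We show by induction on $k$ that $N(\nu)\ge k$ for $\nu\in\mathcal V_2^{(k)}$. The case $k=0$ is trivial. For $k\ge1$, take $\nu_j\in\mathcal V_2^{(k-1)}\setminus\{\nu\}$ tending to $\nu$. Take closures $P_j$ of area $\nu_j$ with at least $k-1$ half-integral points. Proposition 5.1 gives a limit closure of area $\nu$, and by Lemma 6.1 it has at least $k$ half-integral points.

Therefore $\bigcap_k\mathcal V_2^{(k)}=\emptyset$. Together with Theorem 2.3, this shows that the order type is $\omega^\omega$.

Now let $P=\mathrm{CGC}(C)$ be two-dimensional, and take $\gamma$ from Proposition 4.1. If $\gamma\ge1/7$, then Lemma 6.2 gives
$$\operatorname{vol}(P)\ge\gamma^2\operatorname{vol}(C)>\frac{0.41}{49}>\frac1{120}.$$
If $\gamma<1/7$, then Lemma 6.3 gives $\operatorname{vol}(P)\ge1/120$. Equality holds only for the triangle $T$ with $w=(3,4,5)$. This triangle is a closure by Propositions 4.2 and 2.1, applied to the terminal tetrahedron with coordinates $\frac1{13}(1,3,4,5)$.

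To write it explicitly, take
$$f_1=1+2x_1-x_2,\qquad f_2=x_1+2x_2,\qquad f_3=2-2x_1-x_2.$$
These functions satisfy $3f_1+4f_2+5f_3=13$, and together with $1$ they generate $\Lambda$. The triangle $\{x:f_i(x)\ge1\ \forall i\}$ has vertices $(\frac13,\frac13)$, $(\frac14,\frac12)$ and $(\frac15,\frac25)$. □

## Appendix A. Omitted Proofs

**Proof of Lemma 2.1.** Choose $\varepsilon>0$ with $K+\varepsilon B\subseteq C$. If $f=\beta-\langle a,\cdot\rangle$ is positive on $C$, then $f(x)>\varepsilon\|a\|$ for all $x\in K$. So $\min_Kf\le t$ bounds $\|a\|$. The inequalities $0<\min_Kf\le t$ then bound $\beta$. □

**Proof of Proposition 2.1.** The set $O$ is open and contains $P$. It is bounded because $\operatorname{cl}(O)$ and $P$ have the same recession cone. Choose a polytope $C_0\subseteq O$ with $P\subseteq\operatorname{int}(C_0)$.

By Lemma 2.1, only finitely many $f\in\Lambda^+(C_0)$ have $\min_Pf<1$. By (R), each of them is nonpositive at some point of $O$. Let $K$ be the union of $C_0$, one such point for each of these functions, and the given compact set.

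Let $C$ be any compact convex set with $K\subseteq C\subseteq O$. Then $\Lambda^+(C)$ contains $f_1,\dots,f_m$, and all its elements are at least $1$ on $P$. Hence $\mathrm{CGC}(C)=P$.

For large $t$ we can take
$$C=\Big\{x:\sum_i\exp(-tf_i(x))\le\tfrac12\Big\}.$$
The gradients of the $f_i$ span $\mathbb R^n$, so the defining function is strictly convex. Thus $C$ is a strictly convex body. □

**Proof of Lemma 5.1.** By Theorem 2.2, $\operatorname{vol}(C)\le\nu/\gamma_n^{\,n}$. By John's theorem, there are a point $z$ and an ellipsoid $D$ centered at the origin with $z+D\subseteq C\subseteq z+nD$. Property (W) gives $\sigma_D(a)\ge1/(2n)$ for all nonzero $a\in\mathbb Z^n$.

By Hermite's reduction theorem [12], $\mathbb Z^n$ has a basis $a_1,\dots,a_n$ with $\prod_i\sigma_D(a_i)\le c_n\operatorname{vol}(D)$, where $c_n$ depends only on $n$. So the width of $C$ in each direction $a_i$ is bounded in terms of $n$ and $\nu$. Use the functions $\langle a_i,\cdot\rangle$ as coordinates and translate by an integer vector. □
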